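# Faster rates of convergence for subsampling distributions of general statistics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Subsampling estimates the distribution of a statistic from its values on subsamples of size $b$ out of $n$. When the statistic satisfies a Berry–Esseen bound with exponent $\beta$, the best general bound on the error is $b^{-\beta}+\sqrt{b/n}$, which gives $n^{-1/4}$ for $\beta=1/2$. We show that $\sqrt{b/n}$ can be replaced by $b/n$ whenever $0<\beta<1$ and the usual assumptions hold uniformly over small bounded reweightings of the sampling law. No asymptotic linearity, normal limit or Edgeworth expansion is needed. The resulting rate $n^{-\beta/(1+\beta)}$, equal to $n^{-1/3}$ for $\beta=1/2$, is minimax optimal. If the assumptions only hold law by law in an open nonparametric model, this rate holds outside a nowhere dense set, and some exceptional set is unavoidable. The gain carries over to the estimation of an unknown convergence rate.

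**KEYWORDS**

Subsampling, Berry–Esseen bound, Minimax rate, Convergence rate estimation, U-statistics of growing degree

## 1. Introduction

The output of a complicated estimation or learning procedure rarely has a tractable distribution. Subsampling only requires running the procedure on small parts of the data, and Politis and Romano (1994) proved that it is consistent under little more than the existence of a limit law. Its accuracy at this level of generality is less well understood.

Suppose that the standardized statistic, computed on $m$ observations, is within $O(m^{-\beta})$ of a Lipschitz limit distribution. Bertail, Bouchouia, Jelassi, Tressou and Zetlaoui (2023, Theorem 1) bound the error of the subsampling distribution by $O_P(b^{-\beta}+\sqrt{b/n})$, provided that the centering satisfies a concentration inequality. The best choice of $b$ gives $n^{-\beta/(1+2\beta)}$. The term $\sqrt{b/n}$ is also the one found by Bickel et al. (1997) and, uniformly and in finite samples, by Romano and Shaikh (2012).

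Faster rates are known when more structure is available. For the studentized mean, Politis and Romano (1994) obtain $n^{-1/3}$ from a finite-population Edgeworth expansion. Sakov and Bickel (2000) treat the $m$ out of $n$ bootstrap of the median by an explicit expansion. The extrapolation methods of Bertail (1997), Bickel et al. (1997) and Bertail and Politis (2001) also rest on expansions. Among recent works, Paul and Kuchibhotla (2026) bound coverage errors in terms of the error of the resampling distribution, and Nagy et al. (2026) construct consistent estimators of the convergence rate. To our knowledge, the term $\sqrt{b/n}$ has not been improved for statistics of unspecified form.

We replace it by $b/n$, assuming only that the Berry–Esseen and Lipschitz bounds hold uniformly near the true law. This is typically the case when these bounds are expressed through moments. Two facts are behind the result. First, such uniformity forces the limit distribution to be Hölder continuous in the sampling law. Second, the subsampling distribution is then close to the exact distribution of the statistic under a nearby random law. Its fluctuation of order $\sqrt{b/n}$ is therefore a translation, which a suitable centering removes.

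Several tools have earlier sources. The link between resampling and local equivariance is studied by Beran (1997), and our modulus of continuity is in the spirit of Donoho and Liu (1991). Putter and van Zwet (1996) used Baire category to study the consistency of resampling. Ritzwoller and Syrgkanis (2024) linearize U-statistics of degree $b$ with error $b/n$ up to logarithms; we prove the special case that we need without them. The proof of Lemma 1 borrows the elimination of shifts used for the Darmois–Skitovich theorem (Kagan et al., 1973) and the doubling argument of Marchaud (1927).

Section 2 defines the estimator and states the upper and lower bounds. Section 3 treats estimated rates and centering at the subsample mean. The proofs are in the Appendix.

## 2. Subsampling methods for general statistics

### 2.1. Definition

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a measurable space. For each $m$, let $T_m$ be a real statistic of $m$ observations, not necessarily symmetric. Put $\tau_m=m^\alpha$ with $\alpha>0$, and
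$$K_m(x,Q,c)=\Pr{}_Q\{\tau_m(T_m-c)\le x\}.$$
We write $\|\cdot\|$ for the supremum norm in $x$.

The first condition on a law $Q$ is that there are a number $\theta(Q)$ and a distribution function $K(\cdot,Q)$ such that $K_m(\cdot,Q):=K_m(\cdot,Q,\theta(Q))$ satisfies
$$\|K_m(\cdot,Q)-K(\cdot,Q)\|\le Am^{-\beta}\quad\text{for all }m\ge1. \tag{H1}$$
The second is that
$$K(\cdot,Q)\text{ is }A\text{-Lipschitz},\qquad K(-A,Q)\le 1/8,\qquad K(A,Q)\ge 7/8. \tag{H2}$$
These are conditions A5 and A6 of Bertail et al. (2023). The last two inequalities hold for any distribution function once $A$ is large.

Fix $1\le b\le n/2$. For $m\in\{b,2b\}$, let $T_{m,1},\dots,T_{m,B}$ be the values of $T_m$ on $B$ independent ordered subsamples, each drawn without replacement. The subsampling distribution centered at $c$ is
$$\widehat K_m(x,c)=B^{-1}\sum_{j=1}^B 1\{\tau_m(T_{m,j}-c)\le x\}.$$
The value $B=\infty$ stands for the average over all ordered subsamples.

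Let $\widehat\mu_m$ be the unique root $c$ of $\sum_j\tanh\{\tau_m(T_{m,j}-c)/2\}=0$. We remove its asymptotic bias by one Richardson step (compare Bickel and Yahav, 1988):
$$\widehat\theta_n=\frac{\tau_{2b}\widehat\mu_{2b}-\tau_b\widehat\mu_b}{\tau_{2b}-\tau_b}.$$
This centering needs no moment assumption and does not require computing $T_n$. The error to be bounded is
$$\Delta_n=\|\widehat K_b(\cdot,\widehat\theta_n)-K_n(\cdot,P)\|.$$
By **H1**, our upper bounds also hold with $K(\cdot,P)$ or $K_b(\cdot,P)$ as the target.

### 2.2. Rate of convergence at a given law

Fix $0<r\le1/2$. Consider the reweighted laws $P_u=(1+u)P$, where $u$ belongs to
$$\mathcal U=\{u: Pu=0,\ \sup|u|\le r\}.$$
The norms $\|u\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $P$. Constants $C$ depend only on $\alpha,\beta,A,r$. The modulus
$$\omega_b(t)=\sup_{u\in\mathcal U,\ \|u\|_2\le t}\ \inf_{c\in\mathbb R}\ \max_{m\in\{b,2b\}}\|K_m(\cdot,P_u,c)-K_m(\cdot,P)\|$$
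measures the effect of a reweighting that cannot be undone by a translation.

**Theorem 1** *Assume **H1** and **H2** at $P$, and put $t_n=2\sqrt{(\log n)/n}$. Then*
$$\mathbb E\Delta_n\le C\left(b^{-\beta}+\min\left\{\sqrt{\frac bn},\ \frac{b\log n}{n}+\omega_b(t_n)\right\}+B^{-1/2}\right).$$

The first entry of the minimum is the known rate, here without any assumption on a centering. The second is new, and it is smaller when the statistic is close to being locally equivariant.

**Remark** (The sample median) Suppose that $P$ has a density $p$ that is positive and Lipschitz near its median $\theta$. Let $F_u$ and $c$ be the distribution function and median of $P_u$, where $\|u\|_2\le t$. For small $t$ and $z$, the Cauchy–Schwarz inequality gives $c=\theta+O(t)$ and
$$F_u(c+z)-\tfrac12=p(\theta)z+O(z^2+t|z|^{1/2}).$$
The left side is also comparable to $z$. The binomial Berry–Esseen bound gives $\Pr_{P_u}(T_m\le y)=\Phi(2\sqrt m\{F_u(y)-\frac12\})+O(m^{-1/2})$. Hence $\omega_b(t)=O(b^{-1/2}+b^{1/4}t)$, and Theorem 1 yields the error $O(b^{-1/2}+b\log n/n+B^{-1/2})$.

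### 2.3. Rate of convergence under locally uniform assumptions

The main result requires no computation of $\omega_b$. Its only hypothesis is
$$\text{H1 and H2 hold at every }P_u,\ u\in\mathcal U,\text{ with the same }A\text{ and }\beta. \tag{H3}$$
Nothing is assumed about the way $\theta(P_u)$ and $K(\cdot,P_u)$ depend on $u$.

**Theorem 2** *Assume **H3** with $0<\beta<1$. Then, for all $1\le b\le n/2$ and $1\le B\le\infty$,*
$$\mathbb E\Delta_n\le C\left(b^{-\beta}+\frac bn+B^{-1/2}\right).$$
*In particular, $b\asymp n^{1/(1+\beta)}$ and $B\ge n^{2\beta/(1+\beta)}$ give $\mathbb E\Delta_n=O(n^{-\beta/(1+\beta)})$.*

*If **H3** holds with $\beta\ge1$, then $b\asymp\sqrt n$ and $B\ge n$ give $\mathbb E\Delta_n=O(n^{-1/2}\log^{3/2}n)$.*

Thus $n^{-1/4}$ becomes $n^{-1/3}$ for $\beta=1/2$, and $n^{-1/3}$ becomes nearly $n^{-1/2}$ for $\beta=1$. Reaching these rates takes larger and more numerous subsamples.

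The sample mean satisfies **H3** with $\beta=1/2$ when the variance is positive and the third moment is finite, because moments under $P_u$ and $P$ are comparable. The same holds, for small $r$, for a nondegenerate U-statistic whose kernel has a third moment (Callaert and Janssen, 1978). It also holds for the median of three block means, whose distribution function is $3F^2-2F^3$ when $F$ is that of one block mean. This last statistic is neither asymptotically linear nor asymptotically normal. Statistics that depend on local smoothness of a density, such as quantiles, generally fail **H3** and remain under Theorem 1.

The first step towards Theorem 2 is that **H3** forces continuity of the limit.

**Lemma 1** *Assume **H3** with $0<\beta\le1$, and put $\gamma=2\beta/(1+\beta)$. If $u\in\mathcal U$ and $\|u\|_2\le t\le1$, then*
$$\|K(\cdot,P_u)-K(\cdot,P)\|\le\begin{cases}Ct^\gamma,&\beta<1,\\ Ct\log(e/t),&\beta=1.\end{cases}$$

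In applications $P$ is unknown, so **H1** and **H2** are assumed at each law of a model. Uniformity is then automatic at most laws. For a probability $P_0$, let $\mathcal D(P_0)$ be the set of laws whose density with respect to $P_0$ is bounded and bounded away from zero. Give it the $L^\infty(P_0)$ distance between densities.

**Corollary 1** *Let $\mathcal M$ be open in $\mathcal D(P_0)$. Assume that **H1** and **H2** hold at each $Q\in\mathcal M$, with fixed $\alpha,\beta$ and a constant $A$ that may depend on $Q$. Then the conclusions of Theorem 2 hold at every $P$ in a dense open subset of $\mathcal M$, with constants depending on $P$.*

**Remark** (The exceptional set is needed) Take $X_i\in\{-1,1\}$ and $T_m=\max(\bar X_m,2\bar X_m)$. Conditions **H1** and **H2** hold at every nondegenerate law, with $\alpha=\beta=1/2$. Let $P$ be symmetric, $B=\infty$ and $b=o(n)$. By the Berry–Esseen bound for sampling without replacement (Höglund, 1978), the subsampling distribution of $\sqrt b\,\bar X_b$ is within $O_P(b^{-1/2}+b/n)$ of $N(s,1)$, where $s=\sqrt b\,\bar X_n$.

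If $b/\sqrt n\to\infty$, the interquartile range of $\widehat K_b$ therefore differs from that of $K$ by $s+o_P(\sqrt{b/n})$. If $b=O(\sqrt n)$, then $\widehat K_b$ has a jump of order at least $b^{-1/2}$. So no centering and no such $b$ gives an error $o_P(n^{-1/4})$ at this law.

### 2.4. Optimality of the rate

**Theorem 3** *Let $0<\beta\le1$. There are a sequence of statistics with $\alpha=1/2$ and constants $A,c>0$ with the following property. If $\mathcal P$ is the set of laws satisfying **H3** with $A$ and $r=1/2$, then for all large $n$*
$$\inf_{\widetilde K}\ \sup_{P\in\mathcal P}\ \mathbb E_P\|\widetilde K-K_n(\cdot,P)\|\ge c\,n^{-\beta/(1+\beta)},$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$. For $\beta\le1/2$, the statistic can be taken to be the sample mean.*

For $\beta<1$, no method, including extrapolation, can therefore improve the rate of Theorem 2 under its hypothesis. For $\beta=1$, a factor $\log^{3/2}n$ remains between our two bounds.

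## 3. Subsampling with estimated rates or with the mean as centering

When $\alpha$ is unknown, it can be estimated from the spread of subsampling distributions (Bertail et al., 1999). Let $I_m$ be the interquartile range of the values $T_{m,j}$, and put
$$\widehat\alpha=\log_2(I_b/I_{2b}).$$
Up to the ratio of the two sizes, this is the estimator for which Bertail et al. (2023) obtain the rate $n^{-1/4}$ when $\beta=1/2$. Those authors also propose centering at the mean of the $T_{b,j}$. Both procedures converge faster under **H3**.

**Corollary 2** *Assume **H3** with $0<\beta<1$. Put $\delta_n=n^{-\beta/(1+\beta)}$, take $b\asymp n^{1/(1+\beta)}$ and $B\ge\delta_n^{-2}$, and write $K=K(\cdot,P)$.*

*(i) If $K$ has a positive derivative at its two quartiles, then $\widehat\alpha=\alpha+O_P(\delta_n)$. If $xK'(x)$ is also essentially bounded, the estimator of Section 2.1 computed with $\widehat\alpha$ has error $O_P(\delta_n\log n)$.*

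*(ii) Suppose that $K$ has mean zero and $\sup_m\mathbb E|\tau_m(T_m-\theta(P))|^p<\infty$ for some $p>1$. Then $\widehat K_b$ centered at the mean of the $T_{b,j}$ has error $O_P(\delta_n^{1-1/p})$.*

For $\beta=1/2$, the rate in (ii) is faster than $n^{-1/4}$ as soon as $p>4$.

## Appendix A. Proofs

Write $K=K(\cdot,P)$, $\theta=\theta(P)$ and $\delta=b^{-\beta}+b/n$, and let $\mathbb P_n$ be the empirical measure. We may assume $\delta\le1/2$, since otherwise the upper bounds are trivial.

### A.1. Preliminary lemmas

This subsection uses **H1** and **H2** only at $P$.

Let $w(x)=e^{-x}/(1+e^{-x})^2$ and $\Psi(s)=\int K(x+s)w(x)\,dx$. By **H2**,
$$\Psi'(s)\ge\tfrac34w(A+|s|),\qquad \Psi(-A-3)<\tfrac14,\qquad\Psi(A+3)>\tfrac34. \tag{1}$$

We also use an overlap bound. Suppose that $K_m(\cdot,Q,c)$ and $K_m(\cdot,Q',c')$ are each within $1/32$ of some distribution function satisfying **H2**, and that $Q^m$ and $Q'^m$ are within $1/4$ in total variation. Then
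$$\tau_m|c-c'|\le2A. \tag{2}$$
Indeed, under $Q^m$ the events $\{\tau_m|T_m-c|\le A\}$ and $\{\tau_m|T_m-c'|\le A\}$ have probabilities at least $11/16$ and $7/16$, so they intersect.

**Lemma 2** *Let $D=\inf_c\max_{m\in\{b,2b\}}\|\widehat K_m(\cdot,c)-K\|$. Then $\Delta_n\le CD+An^{-\beta}$.*

*Proof.* We may assume $D<1/4$. Take $c$ for which the maximum equals some $\epsilon\le1/4$, and put $s_m=\tau_m(\widehat\mu_m-c)$. The equation defining $\widehat\mu_m$ says that $\int\widehat K_m(x+s_m,c)w(x)\,dx=1/2$. Hence $|\Psi(s_m)-1/2|\le\epsilon$. By (1), $|s_m|\le A+3$ and $|s_{2b}-s_b|\le C\epsilon$. Since $\tau_b(\widehat\theta_n-c)=(s_{2b}-s_b)/(2^\alpha-1)$, the claim follows from **H1** and **H2**. ∎

By the Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on the data, using a finite $B$ increases $\mathbb ED$ by at most $CB^{-1/2}$. To prove Theorems 1 and 2, it is thus enough to bound $\mathbb ED$ for $B=\infty$.

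**Lemma 3** *Let $h$ be a symmetric function of $m$ observations with values in $[0,1]$, and put $f(z)=m\{\mathbb E(h\mid X_1=z)-P^mh\}$. For $u,v\in\mathcal U$ and $s=m\|u\|_2^2$,*
$$|\langle f,u\rangle|\le\sqrt s,\qquad |P_u^mh-P^mh|\le C\sqrt s,\qquad P_u^mh\le2P^mh+Cs, \tag{3}$$
$$|P_u^mh-P^mh-\langle f,u\rangle|\le Cs,\qquad |P_u^mh-P_{-u}^mh-2\langle f,u\rangle|\le Cs^{3/2}, \tag{4}$$
$$|P_u^mh-P_v^mh|\le m\|u-v\|_1, \tag{5}$$
$$|P_u^mh-P^mh-\langle f,u\rangle|\le(m\|u\|_1)^2\quad\text{if }m\|u\|_1\le1. \tag{6}$$

*Proof.* Expand $\prod_i(1+u(X_i))=\sum_ke_k$ into elementary symmetric polynomials. These are orthogonal under $P^m$. They satisfy $P^me_k^2\le s^k/k!$, $P^m|e_k|\le(m\|u\|_1)^k/k!$ and $P^m(he_1)=\langle f,u\rangle$. This gives (6) and the first bound in (3).

For $s\le1$, the other bounds in (3) and (4) follow from the Cauchy–Schwarz inequality and $P^mh^2\le P^mh$. For $s>1$ they follow from the first bound and $0\le h\le1$. Finally, (5) is the subadditivity of total variation over products. ∎

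Symmetrizing $h$ does not change $P_u^mh$, so (3) also bounds the total variation between $P_u^m$ and $P^m$.

For $m\in\{b,2b\}$, let $h_{m,x}$ be the symmetrization of $1\{\tau_m(T_m-\theta)\le x\}$. Put
$$\pi_{m,x}(z)=\mathbb E(h_{m,x}\mid X_1=z),\qquad f_{m,x}=m\{\pi_{m,x}-K_m(x,P)\},\qquad\varphi=\int f_{b,x}\,w(x)\,dx.$$
The function $\pi_{m,x}$ is nondecreasing in $x$. The functions $f_{m,x}$ and $\varphi$ have mean zero, with $|f_{m,x}|\le2b$ and $|\varphi|\le b$.

Let $N=2^k$ be the largest power of two not exceeding $1/\delta$. Choose a grid $-\infty=x_0<x_1<\dots<x_N=\infty$ with $K(x_i)=i/N$. Let $\mathcal F$ be the family of the $f_{m,x_i}$ with $m\in\{b,2b\}$ and $0<i<N$.

**Lemma 4** *The remainder $R=\max_{m,i}|\widehat K_m(x_i,\theta)-K_m(x_i,P)-\mathbb P_nf_{m,x_i}|$ satisfies $\mathbb ER\le Cb/n$.*

*Proof.* Fix $m$ and put $\rho=m/n$. At level $l\in\{1,\dots,k\}$, group the grid cells into $2^l$ consecutive blocks of equal size. Each half-line $(-\infty,x_i]$ with $i<N$ is a disjoint union of at most one block per level.

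A block $(x,x']$ has the kernel $h=h_{m,x'}-h_{m,x}\in[0,1]$. Its mean satisfies $\mu\le2^{-l}+2Ab^{-\beta}\le C2^{-l}$, and these means sum to one at each level. Let $h_d$ be the $d$-th Hoeffding projection of $h$, so that $\sum_{d\ge1}\binom md\mathbb Eh_d^2\le\mu$. The terms of order $d\ge3$ in the corresponding U-statistic have total variance
$$\sum_{d\ge3}\binom md^2\binom nd^{-1}\mathbb Eh_d^2\le\rho^3\mu.$$
Their expected maximum absolute value over one level is therefore at most $\rho^{3/2}$.

The term of order two is $Y=\binom m2\binom n2^{-1}\sum_{i<j}h_2(X_i,X_j)$. We have $|h_2|\le2$ and $\mathbb Eh_2^2\le4\mu/m^2$. Moreover $V:=\sup_z\mathbb Eh_2(z,X)^2\le2/m$. To see this, note that $h_2(z,\cdot)$ is the first projection of $h(z,\cdot)$ minus $h_1$, and both have squared norm at most $1/\{4(m-1)\}$.

In the expansion of the fourth power, only products in which every index occurs at least twice have nonzero mean. These involve four, three or two distinct indices, and the Cauchy–Schwarz inequality gives
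$$\mathbb EY^4\le C\rho^8\{n^4(\mathbb Eh_2^2)^2+n^3V\,\mathbb Eh_2^2+n^2\mathbb Eh_2^4\}\le C(\rho^4\mu^2+\rho^5\mu).$$
So the expected maximum of $|Y|$ over level $l$ is at most $C(\rho2^{-l/4}+\rho^{5/4})$. Summing over the $k\le\log_2(n/b)$ levels gives $C\rho$. ∎

**Lemma 5** *For every sample and every $u\in\mathcal U$,*
$$D\le C\Big\{\delta+R+b\|u\|_2^2+\omega_b(\|u\|_2)+\max_{f\in\mathcal F}|\mathbb P_nf-\langle f,u\rangle|\Big\}.$$

*Proof.* By (4), the functions $\widehat K_m(\cdot,\theta)$ and $K_m(\cdot,P_u,\theta)$ differ on the grid by at most $R+Cb\|u\|_2^2+\max_f|\mathbb P_nf-\langle f,u\rangle|$. By the last bound in (3), the second function increases by at most $C(\delta+b\|u\|_2^2)$ over each cell. Monotonicity extends the comparison to all $x$.

Replacing $\theta$ by $c$ translates both functions equally and leaves their distance unchanged. Take the infimum over $c$, and use the definition of $\omega_b$ and **H1**. ∎

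The next lemma shows that each $f_{m,x}$ is close to a bounded multiple of $\varphi$. Put
$$\varepsilon(t)=b^{-\beta}+\omega_b(t)+(bt^2)^{3/2},\qquad F(z)=\sup_{m\in\{b,2b\},\,x}|f_{m,x}(z)|.$$

**Lemma 6** *There is a constant $A_0$ such that, for every $f=f_{m,x}$ and all $y,t>0$,*
$$\min_{|a|\le A_0}\big\|(f-a\varphi)1\{F\le y\}\big\|_2\le C\left\{\varepsilon(t)/t+\sqrt{y\,\varepsilon(t)}\right\}.$$

*Proof.* Write $\varepsilon=\varepsilon(t)$. We first prove that
$$|\langle f,u\rangle|\le A_0|\langle\varphi,u\rangle|+C\varepsilon\qquad\text{for }u\in\mathcal U,\ \|u\|_2\le t. \tag{7}$$
By (3), $|\langle f,u\rangle|\le\sqrt2\,\varepsilon^{1/3}$. We may therefore assume that $\varepsilon$ is below a small constant.

By the definition of $\omega_b$, there are numbers $d_+$ and $d_-$ such that
$$K_m(x,P_{\pm u},\theta)=K(x-\tau_md_\pm)+O(\varepsilon)$$
uniformly in $x$ and $m\in\{b,2b\}$. By (2) and (3), $\tau_b|d_\pm|\le2A$. The second bound in (4) gives
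$$2\langle f_{m,x},u\rangle=K(x-\tau_md_+)-K(x-\tau_md_-)+O(\varepsilon).$$
Take $m=b$ and integrate against $w$. By (1), $\tau_b|d_+-d_-|\le C(|\langle\varphi,u\rangle|+\varepsilon)$. Substituting this in the last display and using **H2** proves (7).

Now let $a$ attain the minimum in the statement. Put $g=(f-a\varphi)1\{F\le y\}$ and $\sigma=\|g\|_2$, and assume $\sigma>0$. The optimality condition for $a$ reads $a\langle\varphi,g\rangle=A_0|\langle\varphi,g\rangle|$. Hence
$$\sigma^2=\langle f,g\rangle-A_0|\langle\varphi,g\rangle|.$$
Since $|\varphi|\le F$, we have $|g|\le(1+A_0)y$. Thus (7) applies to $u=\lambda(g-Pg)$ with $\lambda=\min\{t/\sigma,\ r/(2(1+A_0)y)\}$. It gives $\lambda\sigma^2\le C\varepsilon$, which is the claim. ∎

Finally, we recall a maximal inequality. Suppose that the functions of a finite family $\mathcal G$ are bounded by $y$ and have $L^2(P)$ norm at most $\sigma$. Suppose that $\mathcal G$ splits into $M$ classes, in each of which the pointwise maximum and minimum are within $\zeta$ in $L^1(P)$. Then
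$$\mathbb E\max_{g\in\mathcal G}|(\mathbb P_n-P)g|\le C\left\{\zeta+\sigma\sqrt{\frac{\log 2M}{n}}+\frac{y\log2M}{n}\right\}. \tag{8}$$
For classes with one element, this is Lemma 19.33 of van der Vaart (1998). In general, apply that lemma to the pointwise maxima and minima, whose $L^2$ norms are at most $\sigma+\sqrt{2y\zeta}$.

### A.2. Proof of Theorem 1 from section 2.2

The function $\widehat K_m(\cdot,\theta)$ is an average, over permutations of the data, of empirical distribution functions of $\lfloor n/m\rfloor$ i.i.d. variables. As in Romano and Shaikh (2012), the inequalities of Jensen and of Dvoretzky–Kiefer–Wolfowitz give $\mathbb ED\le C(b^{-\beta}+\sqrt{b/n})$.

For the second bound, let $t=t_n$ and $\bar\varepsilon=b^{-\beta}+\omega_b(t)+bt^2$. We may assume $bt^2\le1$. Put $Z=\mathbb P_n\varphi$ and $\nu=\|\varphi\|_2$, and let $u^*=Z\varphi/\nu^2$, with $u^*=0$ if $\nu=0$. Then $\langle\varphi,u^*\rangle=Z$ almost surely.

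Let $a=a_0(f)$ be a minimizer in Lemma 6 for $y=2b$, in which case $\{F\le y\}$ is the whole space. For any $u$,
$$\mathbb P_nf-\langle f,u\rangle=\mathbb P_n(f-a\varphi)+a\{Z-\langle\varphi,u\rangle\}-\langle f-a\varphi,u\rangle. \tag{9}$$
Lemma 6 gives $t\|f-a\varphi\|_2\le C\bar\varepsilon$. Since $|\mathcal F|\le2n$, inequality (8) bounds the expected maximum of the first term in (9) by $C\bar\varepsilon$. The third term is at most $C\bar\varepsilon$ in absolute value whenever $\|u\|_2\le t$.

If $\nu\le bt/r$, use Lemma 5 with $u=0$, noting that $\mathbb E|Z|\le\nu/\sqrt n\le Cbt^2$.

If $\nu>bt/r$, Bernstein's inequality gives $\Pr(|Z|>\nu t)\le2e^{-nt^2/3}\le2/n$. On this event use $D\le1$. On its complement, $u^*\in\mathcal U$ and $\|u^*\|_2\le t$. We use Lemma 5 with $u=u^*$, for which the middle term of (9) vanishes.

In both cases, Lemma 4 gives $\mathbb ED\le C\bar\varepsilon$. ∎

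### A.3. Proof of Lemma 1 from section 2.3

Write $K^u=K(\cdot,P_u)$.

*Step 1: eliminating the shifts.* Let $J\le3$, let $|\lambda_j|\le2$, and let $u_1,\dots,u_J\in\mathcal U$ satisfy $\|u_j\|_2\le2t$. We claim that
$$\Big\|\sum_j\lambda_jK_m(\cdot,P_{u_j},\theta)\Big\|\le Cmt^2\ \text{ for all }m\quad\Longrightarrow\quad\Big\|\sum_j\lambda_jK^{u_j}\Big\|\le C't^\gamma. \tag{10}$$
We may assume that $t$ is small. Put $d_j=\theta(P_{u_j})-\theta$ and $W_s(x)=\sum_j\lambda_jK^{u_j}(x-sd_j)$. By **H3**, $\|W_{\tau_m}\|\le C(mt^2+m^{-\beta})$. We have to bound $W_0$.

Let $m_0=t^{-2/(1+\beta)}$, $\xi=m_0^\alpha$ and $m_i=\lceil i^{1/\alpha}m_0\rceil$ for $1\le i\le J$. Then $m_0t^2=m_0^{-\beta}=t^\gamma$ and $|\tau_{m_i}-i\xi|\le C\xi/m_0$. By (2) and (3) at size $m_1$, we have $\xi|d_j|\le2A$. The Lipschitz bound and $\beta\le1$ now give
$$\|W_{i\xi}\|\le C(t^\gamma+1/m_0)\le Ct^\gamma,\qquad1\le i\le J.$$

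Let $S_j$ be the operator $g\mapsto g(\cdot-\xi d_j)$. These operators commute and preserve $\|\cdot\|$. For each $j$, the product $\prod_{l=1}^J(\mathrm{Id}-S_l^{-1}S_j)$ is zero, because its $j$-th factor is zero. Expand this product, apply it to $\lambda_jK^{u_j}$, and sum over $j$. The result is
$$\sum_{L\subset\{1,\dots,J\}}(-1)^{|L|}\Big(\prod_{l\in L}S_l^{-1}\Big)W_{|L|\xi}=0.$$
The term $L=\emptyset$ is $W_0$, and each of the others has norm at most $Ct^\gamma$. This proves (10).

*Step 2: doubling.* Let $\Omega(t)$ be the supremum of $\|K^u-K\|$ over $u\in\mathcal U$ with $\|u\|_2\le t$. Given such a $u$, let $\bar u$ be $u$ clipped to $[-r/4,r/4]$, and put $v=\bar u-P\bar u$. Then $2v\in\mathcal U$, $\|v\|_2\le t$ and $\|u-v\|_1\le8t^2/r$.

By (5) and (10), $\|K^u-K^v\|\le Ct^\gamma$. By the first bound in (4) and (10), $\|K^{2v}-2K^v+K\|\le Ct^\gamma$. Therefore
$$\Omega(t)\le\tfrac12\Omega(2t)+Ct^\gamma,\qquad0<t\le1.$$
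Iterate up to the first $q$ with $2^qt>1$, and use $\Omega\le1$. This gives $\Omega(t)\le t+Ct^\gamma\sum_{i<q}2^{i(\gamma-1)}$, which proves both cases. ∎

### A.4. Proof of Theorem 2 from section 2.3

Taking $c=\theta(P_u)$ in the definition of $\omega_b$ shows that $\omega_b(t)\le2Ab^{-\beta}+\Omega(t)$. If $\beta\ge1$, then **H3** also holds with exponent 1, and the result follows from Theorem 1 and Lemma 1.

From now on $\beta<1$, so that
$$\omega_b(t)\le C(b^{-\beta}+t^\gamma). \tag{11}$$
Theorem 1 then gives the result up to a logarithm. To remove it, we sort the observations by their influence $F$.

*Step 1: if $\alpha>1/2$, then $\theta(P_u)=\theta$ for all $u\in\mathcal U$.* Let $s,s'\in[0,1]$ be close. By (3) with base law $P_{su}$, the total variation between $P_{su}^m$ and $P_{s'u}^m$ is at most $C\sqrt m\,|s-s'|$. Apply (2) with $m$ a small multiple of $|s-s'|^{-2}$. This gives $|\theta(P_{su})-\theta(P_{s'u})|\le C|s-s'|^{2\alpha}$. As $2\alpha>1$, the function $s\mapsto\theta(P_{su})$ is constant.

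*Step 2: influential observations are rare.* We show that, with $\kappa=5(1+\beta)/\beta$,
$$P(F>2\eta b)\le C\eta^{-\kappa}b^{-1-\beta},\qquad0<\eta\le1. \tag{12}$$
This is trivial unless $\eta^5\ge\Lambda'b^{-\beta}$, where $\Lambda'$ is a large constant to be chosen. We assume this inequality, so that $b$ is large.

Let $b^{-1-\beta}\le p\le1/(2b)$, and let $u\in\mathcal U$ satisfy $\|u\|_1\le p$. Put $d=\theta(P_u)-\theta$ and $\ell=\lceil p^{-1/(1+\beta)}\rceil\le b$. Then $\|u\|_2^2\le p$ and $\ell^{-\beta}\le p^{\gamma/2}\le\ell p\le2p^{\gamma/2}$. By **H3** and Lemma 1,
$$K_m(x,P_u,\theta)=K(x-\tau_md)+O(\ell p)\qquad\text{for all }m\ge\ell. \tag{13}$$
At $m=\ell$, inequality (5) gives $\|K(\cdot-\tau_\ell d)-K\|\le C\ell p$. Since $\ell p$ is small, (1) yields $\tau_\ell|d|\le C\ell p$. If $\alpha\le1/2$, it follows that $\tau_b|d|\le Cp\sqrt{b\ell}$. If $\alpha>1/2$, the same bound holds by Step 1. Using (13) at $m\in\{b,2b\}$ together with (6), we obtain
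$$|\langle f_{m,x},u\rangle|\le C\{p\sqrt{b\ell}+b^2p^2\}\le Cbp\{(b^{1+\beta}p)^{-1/4}+bp\}. \tag{14}$$

Take $p=\Lambda\eta^{-4}b^{-1-\beta}$. Choose first $\Lambda$ and then $\Lambda'$ large, so that $p$ is in the allowed range and the right side of (14) is below $\eta bp/2$. Let $\Gamma=\{|f_{m,x}|>\eta b\}$, and suppose that $P(\Gamma)\ge p/r$. Put
$$g=\frac{p\,\mathrm{sign}(f_{m,x})1_\Gamma}{2P(\Gamma)},\qquad u=g-Pg.$$
Then $u\in\mathcal U$, $\|u\|_1\le p$ and $\langle f_{m,x},u\rangle\ge\eta bp/2$, contradicting (14). Hence $P(\Gamma)\le C\eta^{-4}b^{-1-\beta}$.

Now divide the line into $\lceil4/\eta\rceil$ intervals of equal $K$-mass, with $f_{m,\pm\infty}=0$. By monotonicity of $\pi_{m,x}$, the value $|f_{m,x}|$ inside an interval exceeds its larger endpoint value by at most $2b(\eta/4+2Ab^{-\beta})$. This is at most $\eta b$ for $\Lambda'$ large. A union bound over the endpoints gives $P(F>2\eta b)\le C\eta^{-5}b^{-1-\beta}$, which proves (12).

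*Step 3: the linear term.* Let $y_j=2^{1-j}b$, and let $J$ be the largest index with $y_J\ge b^{3/(3+\beta)}$. Put $E_j=\{F\le y_j\}$, so that $E_0$ is the whole space. Partition the space into the sets $G_j=E_j\setminus E_{j+1}$ for $0\le j<J$, and $G_J=E_J$. Then
$$P(G_j)\le C2^{\kappa j}b^{-1-\beta},\qquad0\le j\le J. \tag{15}$$
For $j<J$ this follows from (12). For $j=J$ it holds because $2^J>b^{\beta/(3+\beta)}$, so that $2^{\kappa J}\ge b^{1+\beta}$.

Apply Lemma 6 with $y=y_j$ and $t=y_j^{-(1+\beta)/2}$. We have $t^\gamma=y_j^{-\beta}$, and $(bt^2)^{3/2}\le y_j^{-\beta}$ because $y_j^{3+\beta}\ge b^3$. By (11), $\varepsilon(t)\le Cy_j^{-\beta}$. The minimizers $a_j=a_j(f)\in[-A_0,A_0]$ therefore satisfy
$$\|(f-a_j\varphi)1_{E_j}\|_2\le C\sigma_j,\qquad\sigma_j:=y_j^{(1-\beta)/2}. \tag{16}$$

We use the identity
$$f-a_0\varphi=\sum_{j=0}^J(f-a_j\varphi)1_{G_j}+\sum_{j=1}^J(a_j-a_{j-1})\varphi1_{E_j}.$$
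In the second sum, the $j$-th term is a multiple of a function that does not depend on $f$. By (16) and the triangle inequality, its $L^2$ norm is at most $C\sigma_j$. So it contributes at most $C\sigma_j/\sqrt n$ to $\mathbb E\max_f|(\mathbb P_n-P)(f-a_0\varphi)|$.

For the $j$-th term of the first sum, assume $P(G_j)>0$ and put $\eta=2^{-(\kappa+1)j}$. Classify the elements $f=f_{m,x}$ of $\mathcal F$ by $m$ and by the integer parts of
$$\mathbb E\{\pi_{m,x}(X)\mid X\in G_j\}/\eta,\qquad K_m(x,P)/\eta,\qquad a_j(f)/\eta.$$
There are at most $C\eta^{-3}$ classes. Since $\pi_{m,x}$ is monotone in $x$, the pointwise maximum and minimum of $(f-a_j\varphi)1_{G_j}$ over one class are within $Cb\eta P(G_j)$ in $L^1$. By (15), this is at most $C2^{-j}b^{-\beta}$. The functions are bounded by $Cy_j$, so (8) and (16) apply. Summing over $j$ and using $\beta<1$,
$$\begin{aligned}\mathbb E\max_{f\in\mathcal F}|\mathbb P_n(f-a_0\varphi)|&\le C\sum_{j=0}^J\left\{2^{-j}b^{-\beta}+\sigma_j\sqrt{\frac{j+1}n}+\frac{y_j(j+1)}n\right\}\\&\le C\left\{b^{-\beta}+\sqrt{\frac{b^{1-\beta}}n}+\frac bn\right\}\le C\delta.\end{aligned} \tag{17}$$

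*Step 4: the nearby law.* Let $Z$, $\nu$ and $u^*$ be as in Section A.2, so that $\mathbb E\|u^*\|_2^2\le1/n$. Put $\widehat u=u^*$ if $b|Z|\le r\nu^2$, and $\widehat u=0$ otherwise. Then $\widehat u\in\mathcal U$, and in both cases
$$|Z-\langle\varphi,\widehat u\rangle|\le(b/r)\|u^*\|_2^2\quad\text{almost surely}.$$
By (9), (16) and (17),
$$\mathbb E\max_{f\in\mathcal F}|\mathbb P_nf-\langle f,\widehat u\rangle|\le C(\delta+b/n+\sigma_0/\sqrt n)\le C\delta.$$
Lemmas 4 and 5, inequality (11) and Jensen's inequality now give $\mathbb ED\le C(\delta+n^{-\gamma/2})$. Finally,
$$n^{-\gamma/2}=(b^{-\beta})^{1/(1+\beta)}(b/n)^{\beta/(1+\beta)}\le\delta.\qquad∎$$

### A.5. Proof of Corollary 1 from section 2.3

For an integer $k$, let $\mathcal M_k$ be the set of laws in $\mathcal M$ satisfying **H1** and **H2** with $A=k$. These sets cover $\mathcal M$. We show that each is closed in $\mathcal M$.

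Let $Q_j\in\mathcal M_k$ converge to $Q\in\mathcal M$, and put $A'=\max\{k,A(Q)\}$. For each $m$, $Q_j^m\to Q^m$ in total variation. By (2), $\limsup_j|\theta(Q_j)-\theta(Q)|\le2A'/\tau_m$ for all large $m$. Hence $\theta(Q_j)\to\theta(Q)$.

Conditions **H1** and **H2** then give $\limsup_j\|K(\cdot,Q_j)-K(\cdot,Q)\|\le2A'm^{-\beta}$ for every $m$, so this limit is zero. Consequently **H2** passes to the limit with $A=k$. So does **H1**, written as
$$\sup_y\big|\Pr{}_{Q_j}(T_m\le y)-K(\tau_m\{y-\theta(Q_j)\},Q_j)\big|\le km^{-\beta}.$$

The set $\mathcal M$ is open in a closed affine subspace of $L^\infty(P_0)$. By Baire's theorem, the union of the interiors of the $\mathcal M_k$ is dense in $\mathcal M$. At each point of this union, **H3** holds for some $r>0$. ∎

### A.6. Proof of Theorem 3 from section 2.4

It suffices to find $Q_0,Q_1\in\mathcal P$ at total variation distance at most $1/(2n)$ whose limit distributions differ by at least $c'n^{-\beta/(1+\beta)}$. Indeed, $Q_0^n$ and $Q_1^n$ are then within $1/2$. Le Cam's two-point bound shows that the maximal risk is at least $\frac14\|K_n(\cdot,Q_0)-K_n(\cdot,Q_1)\|$. By **H1**, replacing $K_n$ by $K$ costs only $O(n^{-\beta})$.

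*The case $\beta\le1/2$.* Let $T_m$ be the sample mean and let $Q_0$ be uniform on $\{-1,1\}$. Obtain $Q_1$ by mixing $Q_0$ with weight $1/(2n)$ of the uniform law on $\{-a,a\}$, where $a=n^{1/(2+2\beta)}$.

All reweightings of these two laws have variance at least $1/2$ and absolute moment of order $2+2\beta$ at most $9/4$. The Berry–Esseen theorem for moments of order $2+2\beta\in(2,3]$ gives **H3** with a constant $A$ independent of $n$. The two limits are centered normal laws whose variances differ by $(a^2-1)/(2n)\asymp n^{-\beta/(1+\beta)}$.

*The general case $\beta\le1$.* Let $X=(Y,V)$, with $V$ uniform on $[0,1)$ and independent of $Y$, and put
$$T_m=m^{-1/2}\Big\{\bar Y_m+\Phi^{-1}\big((V_1+\dots+V_m)\bmod 1\big)\Big\}.$$
Under $Q_0$, let $Y=0$. Under $Q_1$, let $Y=n^{1/(1+\beta)}$ with probability $1/(2n)$, and $Y=0$ otherwise.

Consider any reweighting of either law, and let $\mu$ be the mean of $Y$ under it. Then $\mathbb E|Y|^{1+\beta}\le3/4$, and the conditional density of $V$ given $Y$ is at least $1/3$. Given the $Y_i$, the sum modulo 1 is therefore within $(2/3)^m$ of the uniform law in total variation.

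We have $|\Phi(x-z)-\Phi(x)+z\Phi'(x)|\le|z|^{1+\beta}$ for all $x,z$. The inequality of von Bahr and Esseen (1965) gives
$$\mathbb E|\bar Y_m-\mu|^{1+\beta}\le2m^{-\beta}\,\mathbb E|Y-\mu|^{1+\beta}.$$
Hence **H3** holds with $\theta=0$, limit $\Phi(\cdot-\mu)$, and $A$ independent of $n$. The values of $\mu$ under $Q_0$ and $Q_1$ differ by $\frac12n^{-\beta/(1+\beta)}$. ∎

### A.7. Proof of Corollary 2 from section 3

The proof of Theorem 2 shows that $D=O_P(\delta_n)$.

(i) Interquartile ranges do not depend on the centering. By the positive derivatives at the quartiles, $\tau_bI_b$ and $\tau_{2b}I_{2b}$ both equal the interquartile range of $K$ up to $O_P(\delta_n)$. Taking their ratio gives $\widehat\alpha=\alpha+O_P(\delta_n)$.

It follows that $m^{\widehat\alpha}/m^\alpha=1+O_P(\delta_n\log n)$ for $m\in\{b,2b\}$. If $xK'(x)$ is essentially bounded, then $\|K(\lambda\,\cdot)-K\|=O(|\log\lambda|)$. So $D$ computed with $\widehat\alpha$ is $O_P(\delta_n\log n)$. The proof of Lemma 2 is deterministic and applies with $\widehat\alpha$, with a bounded constant on the event $\{\widehat\alpha\ge\alpha/2\}$.

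(ii) Let $G=\widehat K_b(\cdot,\widehat\theta_n)$, and let $\bar T$ be the mean of the $T_{b,j}$. Both $G$ and $\widehat K_b(\cdot,\theta)$ converge to $K$ in probability, so $\tau_b(\widehat\theta_n-\theta)=o_P(1)$. Hence $\int|x|^p\,dG=O_P(1)$, and $\int|x|^p\,dK<\infty$ by Fatou's lemma. Since $K$ has mean zero, for any $M>0$,
$$\tau_b|\bar T-\widehat\theta_n|=\Big|\int x\,dG\Big|\le\int|G-K|\,dx\le2M\|G-K\|+M^{1-p}O_P(1).$$
Take $M=\delta_n^{-1/p}$ and use **H2**. ∎
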